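\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Claim}{Claim}
\newtheorem*{Condition}{Regular Prior Belief}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Misspecified Time Lags: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Pei (2020) show that a Bayesian agent who is wrong about the delay between
actions and outcomes may take his optimal action with arbitrarily small long-run
frequency, although his prior contains the true state. I give a short proof of their
theorem. It replaces their analysis of switching times with a counting inequality that
holds path by path, after which Markov's inequality is the only probability tool needed.
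One argument covers all pairs of distinct lags, all discount factors allowed by the
theorem, and any finite numbers of actions and outcomes.
\end{abstract}

\section{Introduction}

This paper revisits the learning problem of \citet{LP20}. An agent's actions affect
outcomes after $k^*$ periods, he is convinced that they do so after $k'\neq k^*$ periods,
and he learns from experience which action is best. Their main theorem says that this
mistake alone can make the long-run frequency of the optimal action arbitrarily small.

The difficulty is that the mistake is harmless whenever $a_{t-k^*}=a_{t-k'}$. To keep the
agent from learning the truth, one must show that these two actions differ in a positive
fraction of periods. Frequent switching is not enough when $|k^*-k'|\geq2$, since an
action sequence with period $|k^*-k'|$ can switch often without producing any attribution
error.

Li and Pei first remove the true state from the prior and bound the times between action
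switches with the Chernoff--Hoeffding inequality. They control sums of these times with a
concentration inequality for unbounded variables, and then restore the true state using
the Azuma--Hoeffding inequality. They write out the case of two actions, two outcomes and
$(k^*,k')=(1,0)$, and sketch the other cases in a remark. I know of no other proof.

The proof here does not study switching times. I take a nearly deterministic true state,
so that each of the two lags makes a definite prediction in every period. While both
predictions are right, the sequence of successes and failures is periodic, and a periodic
sequence pushes the log odds of two false states toward zero at a fixed speed. The
distance from zero cannot fall forever, so one of the predictions must fail in a fixed
fraction of periods. The true lag rarely fails. Hence the agent's lag fails often, and he
reads each of its failures as strong evidence against the true state.

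The two false states I use, and the plan of making attribution errors very costly for a
true state with low prior probability, come from Appendix C of \citet{LP20}. Their
illustrative example also has a nearly deterministic true state. What is new is the
counting inequality (Claim \ref{c2}) and the reduction of the theorem to it. Cycles under
misspecified learning go back to \citet{Ny91}; see also \citet*{FRS17}. In models without
lags, \citet*{EPY21} and \citet{LO24} study action frequencies through differential
inclusions, and \citet*{FII23} study beliefs through martingales. My use of the distance
from zero is a pathwise form of the drift argument of \citet{Fo53}, and \citet*{DCQ26}
apply drift arguments to log odds under misspecified Thompson sampling. Applying Markov's
inequality to an exponential moment is the device of \citet{Ch52}. The proof invokes no
result from these papers.

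\section{Model}

The model is that of \citet{LP20}. In each period $t=1,2,\ldots$ the agent takes an action
$a_t\in A$, sees an outcome $y_t\in Y$, and receives $v(y_t)$. The sets $A$ and $Y$ are
finite, and the actions $a_t$ for $t\leq0$ are fixed arbitrarily.

A \emph{state} $F\in\mathcal{Y}\equiv(\Delta(Y))^A$ assigns an outcome distribution
$F(\cdot|a)$ to each action. The true state is $F^*$, and given the past and the current
action, $y_t$ is drawn from $F^*(\cdot|a_{t-k^*})$. The agent thinks that in state $F$ it
is drawn from $F(\cdot|a_{t-k'})$. The lags $k^*$ and $k'$ are distinct non-negative
integers. The agent's prior $\pi_0$ has finite support, and $\pi_t$ is his posterior when
he chooses $a_t$, so $\pi_1=\pi_0$.

\begin{Condition}
The prior $\pi_0$ is regular with respect to $F^*$ if its support contains $F^*$ and, for
each $a\in A$, the distributions $F(\cdot|a)$ with $F\in\operatorname{supp}(\pi_0)$ are
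pairwise distinct and have full support.
\end{Condition}

A strategy $\sigma$ maps histories of actions and outcomes to $\Delta(A)$. It is
\emph{optimal} if, after every history, it maximizes the agent's subjective expectation of
$\sum_{j\geq0}\delta^jv(y_{t+j})$, where $\delta\in[0,1)$. Write $\Sigma^*(\pi_0)$ for the
set of optimal strategies, and $\Pr^\sigma$ and $\E^\sigma$ for probability and
expectation under $\sigma$, the true state and the true lag. The true state is required to
have a unique optimal action $a^*$, the maximizer of $\sum_yv(y)F^*(y|a)$.

\paragraph{Remark:} As is implicit in \citet{LP20}, there are at least two actions. The
uniqueness of $a^*$ then requires $v$ to be non-constant. I impose nothing else on $A$,
$Y$ and $v$.

\section{Result}

\begin{Theorem}[\citealp{LP20}]\label{thm}
Let $\delta\in(0,1)$ or $(\delta,k')=(0,0)$, and let $\gamma>0$. There is a nonempty open
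set $\mathcal{Y}^o\subset\mathcal{Y}$ such that each $F^*\in\mathcal{Y}^o$ admits a prior
$\pi_0$, regular with respect to $F^*$, for which
\begin{equation}\label{goal}
\limsup_{T\to\infty}\E^\sigma\Big[\frac1T\sum_{s=1}^T\mathbf{1}\{a_s=a^*\}\Big]<\gamma
\quad\text{for all }\sigma\in\Sigma^*(\pi_0).
\end{equation}
\end{Theorem}

Appendix \ref{appA} contains the complete proof. It singles out an outcome $y^+$ that
maximizes $v$, called a \emph{success}; every other outcome is a \emph{failure}. The prior
has three states, with the following success probabilities, where $\zeta$ is small and
$\eps$ is much smaller:
\begin{equation}\label{table}
\begin{array}{c|ccc}
 & F_0 & F_1 & F^*\\ \hline
a=a^* & 2\zeta & 3\zeta & >1-\eps\\
a\neq a^* & \zeta & 4\zeta & <\eps
\end{array}
\end{equation}
State $F_0$ recommends $a^*$ and state $F_1$ recommends any other action. Whichever action
the agent holds responsible, a success is substantial evidence for $F_1$ over $F_0$, and a
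failure is slight evidence for $F_0$ over $F_1$.

\paragraph{Illustrative Example:} Take two actions, $\delta=0$ and $(k^*,k')=(1,0)$. For
intuition only, ignore both the noise in $F^*$ and its weight in the agent's belief. When
$F_0$ overtakes $F_1$, the agent plays $a^*$. He first sees a failure, caused by his
previous action. He plays $a^*$ again, sees a success, and switches away because $F_1$ is
now ahead. One more success arrives after the switch. It then takes on the order of
$1/\zeta$ failures for $F_0$ to catch up, so the frequency of $a^*$ is of order $\zeta$.

Each cycle contains two observations to which, in the agent's model, $F^*$ gives
probability below $\eps$. The length of the cycle does not depend on $\eps$. For small
$\eps$, therefore, the true state loses weight in every cycle. Claim \ref{c2} obtains such
a supply of misleading observations in general, without identifying any cycles.

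\section{Discussions}

\paragraph{Learning about the lag:} Section 5 of \citet{LP20} states that the theorem
extends to an agent who entertains several lags, all of them wrong. The same counting
argument proves this, as shown in Appendix \ref{appB}.

\begin{Corollary}\label{cor}
Let $\delta\in(0,1)$, and let $\mu$ be a distribution over lags whose support is finite
and excludes $k^*$. The conclusion of Theorem \ref{thm} holds for an agent whose prior
over states and lags is $\pi_0\times\mu$.
\end{Corollary}

\paragraph{Scope of the argument:} Optimality enters only through Claim \ref{c1}, which
needs no description of the optimal strategy at intermediate beliefs. The assumption
$k^*\neq k'$ serves to produce the periodicity in Claim \ref{c2}. I do not address Li and
Pei's application to a policy choice game, or their variant in which an outcome depends on
several past actions.

\appendix
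\section{Proof of Theorem \ref{thm}}\label{appA}

Without loss of generality, $\gamma<1$ and $v$ takes values in $[0,1]$. Fix any action
$a^*$, and set
\[
d\equiv|k^*-k'|\geq1,\qquad \zeta\equiv\frac{\gamma}{20d}.
\]
Let $F_0$ and $F_1$ have the success probabilities in \eqref{table}, with the remaining
probability spread evenly over $Y\setminus\{y^+\}$. Let $\bar v$ be the average of $v$ on
that set, and let $g\equiv\zeta(v(y^+)-\bar v)>0$. The expected payoff of $a^*$ exceeds
that of every other action by $g$ in state $F_0$, and falls short of it by $g$ in state
$F_1$. With $c\equiv\min_{y,a}F_0(y|a)\in(0,\zeta]$, define
\[
K\equiv\log\frac{2}{(1-\delta)g},\qquad B\equiv K+2(k^*+d),\qquad
\beta\equiv\frac{\zeta}{2B+4},\qquad \eps\equiv\Big(\frac c4\Big)^{1/\beta}<\zeta .
\]

Let $\mathcal{Y}^o$ consist of the full-support states that satisfy the two strict
inequalities in \eqref{table} and have $a^*$ as their unique optimal action. This set is
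open. It is nonempty because it contains every full-support state close enough to the one
in which $a^*$ surely yields $y^+$ and the other actions surely yield a minimizer of $v$.
Given $F^*\in\mathcal{Y}^o$, let $\pi_0$ put weights proportional to $(1,1,\eps\zeta)$ on
$(F_0,F_1,F^*)$. This prior is regular, since the three entries in each row of
\eqref{table} are distinct.

Fix $\sigma\in\Sigma^*(\pi_0)$, and consider paths of play consistent with $\sigma$. Let
\[
l_t\equiv\log\frac{\pi_t(F_1)}{\pi_t(F_0)},\qquad
\tau\equiv\inf\{t\geq1:\pi_t(F^*)>\pi_t(F_0)\}\in\{2,3,\ldots\}\cup\{\infty\},
\]
with $l_t=0$ for all $t\leq1$. A success multiplies $e^{l_t}$ by a number in $[3/2,4]$,
and a failure multiplies it by a number in $[1-4\zeta,1-\zeta]$. Since $\zeta\leq1/20$,
\begin{equation}\label{steps}
l_{t+1}-l_t\in[1/3,\,2]\ \text{ if }y_t=y^+,\qquad
l_{t+1}-l_t\in[-5\zeta,\,-\zeta]\ \text{ if }y_t\neq y^+ .
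\end{equation}
In particular, $l_t$ moves by at most $2$ per period.

Say that lag $k$ \emph{misses} in period $s$ if
$\mathbf{1}\{y_s=y^+\}\neq\mathbf{1}\{a_{s-k}=a^*\}$. Let $N^*_t$ and $N'_t$ count the
misses of $k^*$ and of $k'$ in periods $1,\ldots,t$. Conditional on everything that
precedes $y_s$, the true lag misses in period $s$ with probability below $\eps$. Iterated
conditioning therefore gives
\begin{equation}\label{moments}
\E^\sigma[N^*_t]\leq\eps t,\qquad
\E^\sigma[\eps^{-N^*_t}]\leq(1+\eps\cdot\eps^{-1})^t=2^t .
\end{equation}

\begin{Claim}\label{c1}
Let $t<\tau$. If $a_t=a^*$, then $l_t\leq K$. If $a_t\neq a^*$, then $l_t\geq-K$.
\end{Claim}

\begin{proof}
For $t\leq0$ this holds because $K>0$, so let $t\geq1$. Let $\rho_F(a)\in[0,1]$ be the
\emph{regret} of action $a$ in state $F$, that is, the highest expected payoff in that
state minus the expected payoff of $a$. The agent thinks that he can no longer affect
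payoffs before period $t+k'$. Up to a constant, his objective is thus the subjective
expectation of $-\delta^{k'}\sum_{j\geq0}\delta^j\rho_F(a_{t+j})$. By hypothesis
$\delta^{k'}>0$ (with $0^0=1$), so he minimizes expected discounted regret.

If he chooses $a^*$, his expected regret from this choice alone is $g\pi_t(F_1)$. He could
instead play one other action forever, which has no regret in state $F_1$. Hence
\[
g\pi_t(F_1)\leq\frac{\pi_t(F_0)+\pi_t(F^*)}{1-\delta}\leq\frac{2\pi_t(F_0)}{1-\delta}.
\]
If he chooses another action, the same comparison with playing $a^*$ forever gives
$g\pi_t(F_0)\leq\pi_t(F_1)/(1-\delta)$.
\end{proof}

\begin{Claim}\label{c2}
If $1\leq t<\tau$, then $N^*_t+N'_t+1\geq\beta t$.
\end{Claim}

\begin{proof}
Call a period \emph{quiet} if neither lag misses. If $r$ and $r+d$ are quiet, then both
are successes or both are failures, because each is a success exactly when $a^*$ was
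played in period
\[
r-\min\{k^*,k'\}=r+d-\max\{k^*,k'\}.
\]
Consider a run $s,\ldots,u-1$ of $n=u-s\geq1$ quiet periods within $1,\ldots,t$. There are
two cases.
\begin{enumerate}
\item \emph{The run contains no success.} Then $l_u\leq l_s-\zeta n$ by \eqref{steps}. The
last period is a quiet failure, so $a_{u-1-k^*}\neq a^*$. Claim \ref{c1} gives
$l_{u-1-k^*}\geq-K$, and hence $l_u\geq-B$. Therefore
$|l_u|\leq2B+l_u\leq2B+l_s-\zeta n$.

\item \emph{The run contains a success.} Successes then recur every $d$ periods throughout
the run. By \eqref{steps} and $1/d\geq20\zeta$,
\[
l_u-l_s\geq\tfrac13\lfloor n/d\rfloor-5\zeta n\geq\zeta n-1 .
\]
Some period $r\geq u-d$ of the run is a success, so $a_{r-k^*}=a^*$. Claim \ref{c1} gives
$l_{r-k^*}\leq K$, and hence $l_u\leq B$. Therefore
$|l_u|\leq2B-l_u\leq2B-l_s-\zeta n+1$.
\end{enumerate}
In both cases,
\begin{equation}\label{run}
|l_u|-|l_s|\leq2B+1-\zeta n .
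\end{equation}
Let $N\leq N^*_t+N'_t$ be the number of periods in $1,\ldots,t$ that are not quiet. Each
of them raises $|l|$ by at most $2$. The other $t-N$ periods form at most $N+1$ runs.
Summing \eqref{run} over these runs and using $l_1=0$,
\[
0\leq|l_{t+1}|\leq2N+(N+1)(2B+1)-\zeta(t-N)\leq(N+1)(2B+4)-\zeta t .
\]
Thus $N+1\geq\beta t$.
\end{proof}

\begin{Claim}\label{c3}
$\Pr^\sigma(\tau<\infty)\leq\zeta$.
\end{Claim}

\begin{proof}
Whenever $k'$ misses in period $s$, we have $F^*(y_s|a_{s-k'})<\eps$. On the event
$\{\tau=t+1\}$, Bayes' rule, Claim \ref{c2} and $\eps^\beta=c/4$ give
\begin{equation}\label{bayes}
1<\frac{\pi_{t+1}(F^*)}{\pi_{t+1}(F_0)}
=\eps\zeta\prod_{s=1}^t\frac{F^*(y_s|a_{s-k'})}{F_0(y_s|a_{s-k'})}
\leq\zeta\,\eps^{N'_t+1}c^{-t}
\leq\zeta\,4^{-t}\eps^{-N^*_t}.
\end{equation}
By Markov's inequality and \eqref{moments}, this event has probability at most
$\zeta2^{-t}$. Summing over $t\geq1$ proves the claim.
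\end{proof}

It remains to count the plays of $a^*$ in periods $1,\ldots,T$ when $\tau=\infty$. If
there are any, let $t$ be the last, and let $S$ be the number of successes before period
$t$. Claim \ref{c1} and \eqref{steps} give $S/3-5\zeta T\leq l_t\leq K$. Each play of
$a^*$ in a period $1\leq s<t-k^*$ leads, in period $s+k^*<t$, to a success or to a miss of
$k^*$. So on $\{\tau=\infty\}$,
\[
\sum_{s=1}^T\mathbf{1}\{a_s=a^*\}\leq(15\zeta T+3K)+N^*_T+(k^*+1).
\]
On $\{\tau<\infty\}$ the sum is at most $T$. By \eqref{moments} and Claim \ref{c3}, the
left side of \eqref{goal} is at most
\[
15\zeta+\eps+\zeta<17\zeta<\gamma .
\]
This proves Theorem \ref{thm}. \qed

\section{Proof of Corollary \ref{cor}}\label{appB}

Let $\mathcal{K}$ be the support of $\mu$ and $\bar k$ its largest element. Repeat the
construction of Appendix \ref{appA} with $d\equiv\max_{k\in\mathcal{K}}|k-k^*|$, and with
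$\delta^{\bar k}g$ in place of $g$ in the definition of $K$. Let $\pi_t$ denote the
marginal posterior over states.

Conditional on $F_0$, the agent's predicted probability of success lies in
$[\zeta,2\zeta]$. Conditional on $F_1$, it lies in $[3\zeta,4\zeta]$. In both states all
failures are equally likely, so \eqref{steps} still holds. Under lag $k$, regret is
weighted by $\delta^k\in[\delta^{\bar k},1]$, so the two comparisons in Claim \ref{c1}
hold with $\delta^{\bar k}g$ in place of $g$. The proof of Claim \ref{c2} applies to each
$k'\in\mathcal{K}$ separately, with successes recurring every $|k^*-k'|\leq d$ periods.

The likelihoods of $F^*$ and $F_0$ are now $\mu$-averages over lags. On $\{\tau=t+1\}$,
every term of the first average is at most $\eps^{\beta t-1-N^*_t}$, and every term of the
second is at least $c^t$. This gives the final bound in \eqref{bayes}, and the rest of the
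proof is unchanged. \qed

\end{document}
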